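# A Conditioning Proof of Entry-Level Privacy for Laplace Fingerprinting of Relational Databases

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang et al. fingerprint a relational database by assigning each entry a secret range and adding Laplace noise restricted to that range. Their main theorem states that the released copy satisfies ϵ-entry-level differential privacy. Its proof assembles the noise density from three pieces and then bounds a ratio of densities. In this paper, we prove the theorem for all parameter values with neither calculation. The output on a neighboring database has the law of the original output conditioned on a single event of probability at least $e^{-\epsilon}$, and privacy follows at once. The argument also covers the storage-optimized scheme when its generator is treated as truly random, as in the original proof. In the same probability space, one inequality replaces the three robustness calculations, and one symmetry argument gives the false-hit rate for nonempty groups with independent, symmetric, continuous residuals. We also prove the approximate probability-collusion bound under an explicit condition on the group size, and show that it can fail without such a condition.**

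***Index Terms*—Database fingerprinting, differential privacy, Laplace noise, memorylessness.**

## I. Introduction

An owner who shares a sensitive table must limit what recipients learn about its entries, and may later need to trace a leaked copy. The scheme DP-Lap of Wang et al. [1] uses one layer of noise for both purposes. It splits the real line into two tails and a central range, secretly chooses a range for each entry, and samples that entry's noise from the chosen range.

Restricted noise is not private against someone who knows the range. The main theorem of [1] shows that hiding the range restores the full guarantee: DP-Lap satisfies ϵ-entry-level differential privacy (DP) [1, Theorem 3]. The proof first recovers the Laplace density on each of the three ranges [1, Theorem 2]. It then follows the textbook argument [2], [3], which divides two output densities, cancels the common factors and applies the triangle inequality. This is the simplest earlier proof known to us.

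**Our Goal and Approach:** We aim to prove the same theorem without manipulating densities. We sample the noise *before* the range, as the difference of two exponential variables. Conditioning an exponential variable to exceed $t$ has the same effect as adding $t$ to it. Changing an entry by $t$ is therefore equivalent to conditioning on an event, and the probability of that event gives the privacy budget.

Our contributions are the following:

1) We prove the main theorem of [1] with the same budget and no added hypothesis (Theorem 1). The whole argument consists of Lemma 1 and the short proof after it.

2) We obtain the accompanying false-hit and robustness guarantees from two short arguments, in place of five appendices of [1]. The robustness bound applies to weighted averages of copies with added unbiased noise, where the attack's choices are independent of the copies and keys. This class includes the hybrid attacks, whose analysis is omitted in [1].

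3) We show that three secondary claims of [1] need qualifications: a random generator for the optimized scheme, a distributional assumption for the false-hit rate, and a size condition for the averaged probability-collusion bound. The first two are assumed informally in [1]. None affects the main theorem.

## II. Related Work and Background

### A. Privacy-Preserving Database Fingerprinting

Ji et al. [4] introduced entry-level DP and achieved it by randomizing low-order bits. Wang et al. [1] use unbiased real-valued noise instead. The scheme, the attacks, the target bounds and the choice of threshold studied here are theirs. So is the use of symmetry for false hits and of Chebyshev's inequality for robustness. A similar three-range sampler appears in the image watermark of Yang et al. [5].

### B. Exponential Noise in Differential Privacy

It is classical that a Laplace variable is a difference of two independent exponentials [6]. Exponential noise is known to hide changes in one direction, which is used in one-sided DP [7] and in coupling proofs [8]. The closest argument in method is that of Ding et al. [9], who use memorylessness to show that two private selection algorithms coincide. We combine these ideas into a privacy proof for DP-Lap. We know of no published source for the conditioning argument in this form, although it may be folklore for the plain Laplace mechanism.

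## III. Privacy Model and Threat Model

### A. Privacy Model

Primary keys are public and unchanged. We list the other entries as a vector $\mathbf R\in\mathbb R^N$. Fix $\Delta,\epsilon,\theta>0$ and an integer $m\ge1$, and put $b=\Delta/\epsilon$ and $\sigma^2=2b^2$.

*Definition 1 (Entry-level DP [4]):* Two databases are *neighbors* if they differ in one entry, by at most $\Delta$. A mechanism $\mathcal M$ satisfies ϵ-entry-level DP if, for all neighbors $\mathbf R,\mathbf R'$ and all measurable sets $S$,
$$\Pr[\mathcal M(\mathbf R')\in S]\le e^{\epsilon}\Pr[\mathcal M(\mathbf R)\in S].$$

Here $\Delta$ may be the global sensitivity or, as in [1, Section IV-F], a value chosen by the owner.

*Definition 2 (Noise distributions):* A variable $L$ has law $Lap(b)$ if it is symmetric about $0$ and $\Pr[L>t]=\frac12e^{-t/b}$ for $t\ge0$. A variable $U$ has law $Exp(b)$ if $\Pr[U>t]=e^{-t/b}$ for $t\ge0$.

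The second definition gives
$$\Pr[U>s+t]=e^{-t/b}\Pr[U>s]\qquad(s,t\ge0).\tag{1}$$
This is *memorylessness*: conditioned on $U>t$, the variable $U$ has the law that $U+t$ has unconditionally.

### B. Threat Model

The fingerprint keys stay with the owner. A coalition holds $n_c\ge1$ independently generated copies $\widetilde{\mathbf R}^1,\dots,\widetilde{\mathbf R}^{n_c}$.

*Definition 3 (Linear attack):* The coalition publishes
$$\widehat{\mathbf R}_i=\sum_{j=1}^{n_c}a_i^j\,\widetilde{\mathbf R}^j_i+F_i,\qquad a_i^j\ge0,\quad\sum_ja_i^j=1.$$
The pairs $(a_i,F_i)$ are independent across entries and independent of all copies and keys. Given the weights $a_i$, the noise $F_i$ has mean $0$ and finite variance $\nu_i$.

A *noise attack* has $n_c=1$. *Mean collusion* has $a_i^j=1/n_c$ and $F_i=0$. *Probability collusion* gives weight $1$ to a uniformly chosen copy at each entry and has $F_i=0$. A *hybrid attack* adds independent unbiased noise to every copy before either collusion, or to the result afterwards.

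## IV. Proposed Proof

We first recall the scheme, then prove the main theorem, and finally treat detection and false hits.

### A. Fingerprint Generation

Let $I_0=(-\infty,-\theta]$, $I_*=(-\theta,\theta)$ and $I_1=[\theta,\infty)$. For $L\sim Lap(b)$, each tail has probability $\Lambda=\frac12e^{-\theta/b}$.

**Algorithm 1** Fingerprint Generation [1]

Independently for each entry $i$:

1. Choose $x_i\in\{0,*,1\}$ with $\Pr[x_i=x]=\Pr[L\in I_x]$.
2. Draw $Z_i$ from the law of $L$ conditioned on $L\in I_{x_i}$.
3. Independently choose $y_i$ uniformly from $\{1,\dots,m\}$.

Release $\widetilde{\mathbf R}=\mathbf R+Z$ and keep the key $\mathcal K=(x_i,y_i)_{i\le N}$.

### B. Privacy Guarantee

*Lemma 1:* Algorithm 1 can be realized with $Z_i=U_i-V_i$, where all $U_i$ and $V_i$ are independent $Exp(b)$ variables.

*Proof:* The difference $Z_i=U_i-V_i$ is symmetric. Conditioning on $V_i$ and using (1) gives, for $t\ge0$,
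$$\Pr[U_i>V_i+t]=e^{-t/b}\Pr[U_i>V_i]=\tfrac12e^{-t/b}.$$
Thus $Z_i\sim Lap(b)$. Let $x_i$ name the range containing $Z_i$. By the definition of conditional probability, $(x_i,Z_i)$ has the law prescribed in steps 1 and 2. Step 3 is unchanged. ∎

*Theorem 1 (Main theorem, [1, Theorem 3]):* For all $\Delta,\epsilon,\theta>0$ and $m\ge1$, the copy released by Algorithm 1 satisfies ϵ-entry-level DP.

*Proof:* Let $\mathbf R'$ arise from $\mathbf R$ by adding $t$ to entry $i$, where $|t|\le\Delta$. Let $H$ be the event $U_i>|t|$ if $t\ge0$, and the event $V_i>|t|$ otherwise. Then $\Pr[H]=e^{-|t|/b}\ge e^{-\epsilon}$.

By (1) and independence, conditioning on $H$ shifts the law of that one exponential by $|t|$ and leaves the others alone. It therefore shifts $Z_i=U_i-V_i$ by $t$, so the law of $\mathbf R+Z$ given $H$ is the law of $\mathbf R'+Z$. Hence
$$\Pr[\mathbf R+Z\in S]\ \ge\ \Pr[H]\,\Pr[\mathbf R+Z\in S\mid H]\ \ge\ e^{-\epsilon}\Pr[\mathbf R'+Z\in S].\qquad∎$$

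The remaining properties of the release follow from the same construction.

*1) Unbiasedness:* Each $U_i-V_i$ has mean $0$ and variance $2b^2=\sigma^2$.

*2) Privacy Loss:* For $r$ independent copies and arbitrary $\mathbf R,\mathbf R'$, intersect the events $H$ over all entries and copies. The intersection has probability $e^{-r\|\mathbf R-\mathbf R'\|_1/b}$, and the same display holds with this factor. In particular, the $r$ copies together satisfy $r\epsilon$-entry-level DP.

*3) Storage-Optimized Generation:* Algorithm 2 of [1] assumes $\Lambda=p/(2q)$ for integers $p,q$ and derives the key from a seeded generator. One output modulo $2q$ determines $x_i$, with $p$, $2q-2p$ and $p$ residues assigned to $0$, $*$ and $1$. Another output modulo $m$ determines $y_i$. The proof of [1, Theorem 4] treats these residues as independent and uniform. In that model the two algorithms have the same law, so Theorem 1 covers both. Appendix B shows that the idealization cannot be dropped.

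### C. Fingerprint Detection

Given a suspect database $\widehat{\mathbf R}$, the owner forms the residuals $D_i=\widehat{\mathbf R}_i-\mathbf R_i$ and the $2m$ groups
$$G(x,y)=\{i:(x_i,y_i)=(x,y)\},\qquad x\in\{0,1\},\quad 1\le y\le m.$$
A group *passes* if its residual sum is positive when $x=1$ and negative when $x=0$. Detection succeeds if all groups pass. This is [1, Algorithm 3], with an empty group counted as failing. On an unaltered copy every nonempty group passes, since each of its residuals has the required sign.

### D. False Hit

*Theorem 2:* Let the suspect database be independent of the tested key.

(a) If the residuals are independent, symmetric about $0$ and continuous (atomless), then for every key with nonempty groups, detection succeeds with probability exactly $2^{-2m}$.

(b) With no assumption on the residuals, detection succeeds with probability at most $1/\binom{2m}{m}$ over the random key.

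*Proof:* (a) Fix the key. The groups are disjoint, so their sums are independent, symmetric and almost surely nonzero. Their signs are therefore $2m$ independent fair coins.

(b) Fix the residuals. Each entry independently joins each group with the same probability $\Lambda/m$, so the group sums are exchangeable. The $\binom{2m}m$ patterns of $m$ positive and $m$ negative sums are thus equally likely, and only one is accepted. ∎

For an innocent recipient's key, part (a) covers another recipient's copy, both collusion attacks, and hybrid attacks with symmetric noise. It also makes precise the fair-sign assumption used for misdiagnosis in [1, Section IV-D].

## V. Robustness Analysis

Following [1], we bound the probability that one group of a guilty recipient fails. Call this recipient colluder 1, condition on its key, and fix one of its groups $G$, of size $n\ge1$.

### A. Robustness Against Linear Attacks

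*Theorem 3:* Condition also on the weights of a linear attack, and put
$$W=\sum_{i\in G}a_i^1,\qquad B=\sum_{i\in G}\Big(\nu_i+\sigma^2\sum_{j\ge2}(a_i^j)^2\Big).$$
If $W>0$, then $G$ fails with probability at most $B/(\theta W)^2$. The inequality is strict if $B>0$.

*Proof:* Suppose $x=1$; the other case follows by reversing signs. The residual sum is $\sum_{i\in G}a_i^1Z_i^1+T$, where $T$ collects the noise of the other copies and of the attack. The first term is at least $\theta W$. By Lemma 1 and independence, $T$ has mean $0$ and variance $B$. Failure forces $T\le-\theta W$, and
$$(\theta W)^2\Pr[T\le-\theta W]\le E[T^2\mathbf 1_{T<0}]\le B.$$
If $B>0$, the centered variable $T$ is positive with positive probability, so the last inequality is strict. ∎

### B. Noise, Collusion and Hybrid Attacks

Table I follows by substitution. In it, $\nu$ is the variance of each noise sample added by an attacker, and $k\ge1$ is the number of entries of $G$ taken from colluder 1.

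**TABLE I. Failure Bounds for One Group**

| Attack | $W$ | $\nu_i$ | Bound |
|---|---|---|---|
| Noise | $n$ | $\nu$ | $\nu/(n\theta^2)$ |
| Mean collusion | $n/n_c$ | $0$ | $(n_c-1)\sigma^2/(n\theta^2)$ |
| Probability collusion, given $k$ | $k$ | $0$ | $(n-k)\sigma^2/(k\theta)^2$ |
| Noise, then mean collusion | $n/n_c$ | $\nu/n_c$ | $((n_c-1)\sigma^2+n_c\nu)/(n\theta^2)$ |
| Mean collusion, then noise | $n/n_c$ | $\nu$ | $((n_c-1)\sigma^2+n_c^2\nu)/(n\theta^2)$ |
| Probability collusion and noise in either order, given $k$ | $k$ | $\nu$ | $((n-k)\sigma^2+n\nu)/(k\theta)^2$ |

The first three rows are the bounds of [1, Appendices A–C]. Wang et al. then substitute $k\approx n/n_c$ in the third row to obtain $(n_c^2-n_c)\sigma^2/(n\theta^2)$. This expression is not a valid bound for all parameters (Appendix B), but it is valid for groups that are not too small.

*Theorem 4:* If $n_c\ge2$ and $n\ge3+5\theta^2/b^2$, then probability collusion makes $G$ fail with probability at most
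$$\frac{(n_c^2-n_c)\,\sigma^2}{(n+1)\,\theta^2}.$$

The proof is given in Appendix A.

### C. Robustness Parameter θ

The criterion in [1] is to maximize $\theta^2$ times the expected group size $N\Lambda/m$. With $u=\theta/(2b)$, this product is proportional to $(ue^{-u})^2$. Since $u\le e^{u-1}$, with equality only at $u=1$, the unique maximizer is $\theta=2\Delta/\epsilon$. At this value the size condition of Theorem 4 is $n\ge23$.

## VI. Comparison and Analysis

Table II compares the steps of the two treatments.

**TABLE II. Steps in the Proofs**

| Claim | Wang et al. [1] | This paper |
|---|---|---|
| Law of the noise | Density computed on three ranges | One tail identity, with the range read off the noise |
| Privacy | Density ratio, cancellation, triangle inequality | Conditioning on one event |
| Several copies | Separate composition theorem | Intersection of the same events |
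| False hits | Section IV-D and Appendices D and E | Theorem 2(a) |
| Robustness | Appendices A, B and C | Theorem 3 |

The earlier privacy proof is already short, so the saving in length for Theorem 1 alone is modest. We do not claim fewer lines than the bare textbook calculation for the Laplace mechanism. The simplification is that the single identity (1) gives both the law of the noise and the privacy inequality. The inequality is obtained directly for sets of outputs, with no density to assemble, divide or integrate. The larger saving in length is in the last two rows.

## VII. Conclusion

We have proved the entry-level privacy of DP-Lap by expressing a change in one entry as conditioning on an event of probability at least $e^{-\epsilon}$. Under the hypotheses stated above, the false-hit rate follows from the symmetry of the group sums, and robustness against linear attacks follows from one variance bound.

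**Future work:** In Definition 3 the weights and the added noise do not depend on the received values. Attacks that do, such as taking entrywise medians, require a separate analysis.

## Appendix A
## Calculation of Probability-Collusion Robustness

We prove Theorem 4, again for $x=1$. Put $\alpha=1/n_c$ and $\beta=1-\alpha$. The count $k$ is binomial with parameters $n$ and $\alpha$. Given $k$, failure forces $T\le-k\theta$, where $T$ is a sum of $n-k$ independent $Lap(b)$ variables. We claim that
$$\Pr[G\text{ fails}\mid k]\le\frac{(n-k)\,\sigma^2}{(k+1)(k+2)\,\theta^2}\qquad(0\le k\le n).\tag{2}$$

For $k\ge4$, symmetry and Chebyshev's inequality give the bound $(n-k)\sigma^2/(2k^2\theta^2)$, and $2k^2\ge(k+1)(k+2)$.

For $k\le3$, we have $n>k$, so $T$ is symmetric and continuous and the left side of (2) is at most $\frac12$. The right side is at least $\frac12$, because $(n-k)\sigma^2\ge10\theta^2$ and $(k+1)(k+2)\le20$.

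It remains to average (2). The term $k=n$ vanishes. For $k<n$ we have $\binom nk\frac{n-k}{(k+1)(k+2)}=\frac1{n+1}\binom{n+1}{k+2}$, so
$$\Pr[G\text{ fails}]\le\frac{\beta\sigma^2}{\alpha^2(n+1)\theta^2}\sum_{k=0}^{n-1}\binom{n+1}{k+2}\alpha^{k+2}\beta^{n-k-1}.$$
The sum is at most $(\alpha+\beta)^{n+1}=1$, and $\beta/\alpha^2=n_c^2-n_c$. ∎

## Appendix B
## Why the Secondary Claims Need Hypotheses

*1) Short Seeds:* Suppose the key is derived from a $\lambda$-bit seed, where $2^\lambda<3^N$. Then the mechanism on $\mathbb R^N$ satisfies Definition 1 for no finite budget.

To see this, fix the primary keys. Some vectors in $\{0,*,1\}^N$ are produced by a seed and some are not. With the order $0<*<1$, these vectors form a connected grid. Hence some produced vector $x$ and some unproduced vector $x'$ differ in only one entry $i$, where their ranges are adjacent.

Choose $t\in\{\Delta,-\Delta\}$ so that $I_{x'_i}+t$ overlaps $I_{x_i}$ in an interval of positive length. Obtain $\mathbf R'$ by adding $t$ to entry $i$ of $\mathbf R$. The output set $\mathbf R'+\prod_l I_{x'_l}$ has probability zero on input $\mathbf R'$, because $x'$ is never produced. It has positive probability on input $\mathbf R$, through any seed that produces $x$. The appropriate notion for an actual pseudorandom generator is computational DP [10].

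*2) False Hits:* Take $N=3$, $m=1$, $\Lambda=0.45$ and the fixed residuals $(1,1,-2)$. The range vectors $(1,1,0)$, $(1,0,0)$ and $(0,1,0)$ are all accepted. Their total probability is $3\Lambda^3>0.27>2^{-2m}$. Thus $2^{-2m}$ does not bound the false-hit rate of every unmarked database.

*3) Small Groups:* Take $n=1$, $n_c=2$ and $\theta=5b$. Probability collusion causes failure exactly when it selects the other copy and that copy's noise has the wrong sign. This has probability $\frac14$, whereas $(n_c^2-n_c)\sigma^2/(n\theta^2)=\frac4{25}$.
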